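\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\cost}{\mathcal C}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The shape of a bump function]{The shape of a bump function for shallow ReLU networks\\
{\Small Weight decay, the fundamental frequency and the Bernstein constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

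\begin{abstract}
We ask how the weight decay which a shallow ReLU network needs to represent a bump function depends on the shape of the support. For a symmetric convex body $K\subseteq\R^d$, let $\cost(K)$ be the least weight decay of an infinitely wide network which equals $1$ at the origin and vanishes outside $K$. We prove that $\cost(K)\leq \frac4\beta\sqrt{\lambda_1(K)}$, where $\lambda_1$ is the first Dirichlet eigenvalue and $\beta$ is the Bernstein constant, and that equality holds asymptotically for ellipsoids and boxes of large effective dimension. The reverse inequality holds up to a universal factor for all unconditional bodies, and up to a factor of order $\log d$ for every $K$.
\end{abstract}

\maketitle

\section{Introduction}

A neural network which is trained with weight decay prefers functions that can be represented with small weights. For ReLU networks with one hidden layer, this preference is described by a semi-norm $[\cdot]_\B$. Its definition is simple, but in high dimension there are very few data fitting problems whose minimal cost is known, even up to a constant factor.

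One such problem was solved by Wojtowytsch \cite{bump}. In odd dimension $d$, he found the cheapest radial function which equals $1$ at the origin and vanishes outside the unit ball. Its cost grows linearly in $d$, with a slope determined by the Bernstein constant $\beta\approx0.2802$ from the polynomial approximation of $|s|$. The solution relies on rotational symmetry, and on the fact that $(1-s^2)^{(d-3)/2}$ is a polynomial.

In this article we replace the ball by an origin-symmetric convex body $K\subseteq \R^d$ and study
\[
\cost(K) = \inf\big\{[f]_\B : f(0)=1\text{ and } f\equiv 0\text{ on }\R^d\setminus K\big\}.
\]
{\em Which geometric quantity determines the cost of a bump?} The best Lipschitz constant of a bump depends only on the inradius of $K$. We find that weight decay is governed by the fundamental frequency $\sqrt{\lambda_1(K)}$ of the Dirichlet Laplacian.

\begin{enumerate}
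\item {\bf A universal upper bound.} For every $K$ and every $d$, we have $\cost(K)\leq \frac4\beta\sqrt{\lambda_1(K)}$. The unit ball has fundamental frequency $\sim d/2$, which accounts for the linear growth in \cite{bump}.

\item {\bf The constant is sharp.} For ellipsoids with semi-axes $a_i$ and boxes with half side lengths $a_i$, the bound becomes an equality in the limit where no single axis dominates:
\[
\cost(\text{ellipsoid})\sim \frac2\beta\sum_{i=1}^d\frac1{a_i},\qquad \cost(\text{box})\sim \frac{2\pi}\beta\left(\sum_{i=1}^d \frac1{a_i^2}\right)^{1/2}.
\]
The Bernstein constant is therefore not tied to radial symmetry or to the parity of $d$.

\item {\bf Matching lower bounds.} The quantities $\cost(K)$ and $\sqrt{\lambda_1(K)}$ agree up to a factor independent of $d$ if $K$ is symmetric in the coordinate hyperplanes, or if $K$ is a linear image of a section of an $\ell^p$-ball for fixed $1<p<\infty$. For arbitrary $K$ they agree up to a factor of order $\log d$. We do not know whether this logarithm is necessary.

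\item {\bf An uncertainty principle.} The lower bounds come from an inequality in which $|\hat f|$ is the density of the noise in a communication channel. If $f$ is supported in $K$, then signals from the polar body of $K$ transmit little information through this noise, even when all signal strengths are added up. This forces $\hat f$ to be spread out.
\end{enumerate}

As far as we know, these are the first sharp high-dimensional asymptotics for the cost of a bump function without radial symmetry.

Section \ref{section barron} collects the necessary background. The main results are stated in Section \ref{section results} and proved in Section \ref{section proofs}. Section \ref{section applications} contains applications and Section \ref{section conclusion} open problems. The lemmas are proved in Appendix \ref{appendix postponed}, and two facts which are known in similar form are proved in Appendix \ref{appendix known}.

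\subsection{Previous work}

Fourier analysis of shallow networks goes back to \cite{barron}, see also \cite{klusowski}. The representation cost of ReLU networks was identified in \cite{savarese} for $d=1$ and, through the Radon transform, in \cite{ongie,parhi} for general $d$. A recent general framework is given in \cite{ongieparhi}. Radial bumps of cost $O(d^2)$ were constructed in \cite{ongie}. The optimal radial bump of \cite{bump} is the closest work to ours, and it serves as a benchmark for optimization algorithms in \cite{park}. The geometry of a convex domain also plays a role in \cite{yang}, where it determines approximation rates in the number of neurons.

Several of our tools are classical. The autocorrelation of a Dirichlet eigenfunction is a positive definite function with small support and small spectral second moment. It was used by Bohman \cite{bohman} on the line and by Yudin \cite{yudin} in higher dimension, and it is optimal for balls \cite{gorbachev,ehm}. Functions with a spectral gap and $L^1$-concentration inequalities were studied by Logan \cite{logan} and by Donoho and Stark \cite{donoho}. We also use the logarithmic integral of a function of exponential type \cite{koosis}, the fact that Gaussian noise is the worst noise for a Gaussian signal \cite{cover}, and trace duality for Gaussian averages of norms \cite{figiel,pisier}. The two steps which we have not seen elsewhere are the averaging over dilations in \eqref{eq construction} and the information inequality of Lemma \ref{lemma information}.

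\subsection{Notation}

Throughout, $K=-K$ is a compact convex subset of $\R^d$ with non-empty interior. We write $\|\cdot\|_K$ for the norm with unit ball $K$, $h_K(v) = \max_{x\in K}v^Tx$ for the dual norm, $K^\circ = \{h_K\leq 1\}$ for the polar body, $r(K)$ for the inradius and $|K|$ for the volume. The first Dirichlet eigenvalue $\lambda_1(K)$ is the minimum of $\|\nabla u\|_{L^2}^2/\|u\|_{L^2}^2$ over all non-zero $u\in H^1(\R^d)$ which vanish outside $K$. We call $K$ {\em unconditional} if it is invariant under changing the signs of the coordinates.

The Fourier transform is $\hat f(\xi) = (2\pi)^{-d}\int f(x)e^{-i\xi^Tx}\,\d x$, so that $f(x) = \int \hat f(\xi)e^{i\xi^Tx}\,\d \xi$. The Euclidean norm is $|\cdot|$, $Z$ is a standard Gaussian vector in $\R^d$, and $I(\cdot\,;\cdot)$ is mutual information with natural logarithms. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ lies between two positive universal constants.

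\section{Weight decay, Fourier transforms and two constants}\label{section barron}

Let $\sigma(s) = \max\{s,0\}$. An infinitely wide network is a function
\begin{equation}\label{eq representation}
f(x) = f(0) + \int_{S^{d-1}\times\R}\big[\sigma(\nu^Tx-b)-\sigma(-b)\big]\,\d\mu_{(\nu,b)}
\end{equation}
with a finite signed measure $\mu$. Its {\em Barron semi-norm} $[f]_\B$ is the infimum of $\|\mu\|_{TV}$ over all such representations. Since $\sigma$ is homogeneous, this is the weight decay regularizer of \cite[Section 2]{bump}, which does not penalize biases.

A {\em bump for $K$} is a function of the form \eqref{eq representation} with $f(0)=1$ which vanishes outside $K$. The semi-norm dominates the Lipschitz constant and scales in the same way, so
\begin{equation}\label{eq inradius}
\cost(K)\geq 1/r(K)\qquad\text{and}\qquad \cost(sK) = \cost(K)/s\quad\text{for }s>0.
\end{equation}
The next statement is a form of the Fourier slice theorem, compare \cite{ongie}.

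\begin{proposition}\label{proposition fourier}
Let $f$ be compactly supported and given by \eqref{eq representation}. Then $\hat f\in L^1(\R^d)$ and
\[
\int_{|\xi|>R}|\hat f|\,\d\xi\leq \frac{[f]_\B}{\pi R}\qquad\forall\ R>0.
\]
If $\psi:\R\to\R$ is even, bounded and continuous with $\psi(t) = O(t^2)$ at $t=0$, then
\begin{equation}\label{eq slice}
\int_{\R^d}\psi(|\xi|)\,\hat f(\xi)\,\d\xi = -\frac1{2\pi}\int_{S^{d-1}\times \R}\int_\R \frac{\psi(t)}{t^2}\,e^{-itb}\,\d t\,\d\mu_{(\nu,b)}.
\end{equation}
\end{proposition}

For a bump $f$, we measure the share of low frequencies by
\[
q_f(R) = \frac1{\|\hat f\|_{L^1}}\int_{|\xi|\leq R}|\hat f|\,\d\xi.
\]
It is positive because $\hat f$ is analytic. As $\|\hat f\|_{L^1}\geq f(0) = 1$, Proposition \ref{proposition fourier} gives
\begin{equation}\label{eq tail}
1-q_f(R)\leq \frac{[f]_\B}{\pi R\,\|\hat f\|_{L^1}}\leq \frac{[f]_\B}{\pi R}.
\end{equation}

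Two classical constants appear in our results. Let $E_n$ be the error of best uniform approximation of $|s|$ on $[-1,1]$ by polynomials of degree at most $n$. Bernstein \cite{bernstein1,bernstein2} showed that
\begin{equation}\label{eq bernstein}
\beta := \lim_{n\to\infty}nE_n = \inf\Big\{\sup_{s\in\R}\big||s|-H(s)\big| : H\text{ entire of exponential type}\leq 1\Big\},
\end{equation}
see \cite{revers} for a modern account. Its value is $\beta = 0.280169\ldots$ \cite{varga}.

The {\em K-convexity constant} $\kappa(K)\geq1$ is the least number such that
\begin{equation}\label{eq kconvex}
\E\, h_K(AZ)^2\leq \kappa(K)^2\,\E\, h_K\big(N(Z)\big)^2\qquad\text{for } A = \E\big[N(Z)Z^T\big]
\end{equation}
and every map $N:\R^d\to\R^d$ with $\E|N(Z)|^2<\infty$. It is invariant under invertible linear maps of $K$ and equals $1$ for ellipsoids. By a theorem of Pisier, $\kappa(K)\leq C\log(d+1)$ for a universal constant $C$. For unit balls of subspaces and quotients of $L^p$ with $1<p<\infty$, it is bounded in terms of $p$ alone. We refer to \cite[Chapter 2]{pisier} for these facts.

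\section{Statements of Main Results}\label{section results}

\begin{theorem}\label{theorem general}
For every $d\geq1$ and every symmetric convex body $K\subseteq\R^d$,
\[
\frac{1}{20\,\kappa(K)}\sqrt{\lambda_1(K)}\ \leq\ \cost(K)\ \leq\ \frac4\beta\sqrt{\lambda_1(K)}.
\]
In particular, $\cost(K)\geq c\sqrt{\lambda_1(K)}/\log(d+1)$ for a universal constant $c>0$.
\end{theorem}

The K-convexity constants of cubes and cross-polytopes are unbounded as $d\to\infty$. The next theorem shows that there is no loss for these bodies either.

\begin{theorem}\label{theorem unconditional}
Let $K$ be unconditional and $\Lambda(K) = \min\big\{(\sum_i a_i^{-2})^{1/2} : a\in K\cap(0,\infty)^d\big\}$. Then
\[
\frac{\Lambda(K)}{144}\ \leq\ \cost(K)\ \leq\ \frac4\beta\sqrt{\lambda_1(K)}\ \leq\ \frac{2\pi}\beta\,\Lambda(K).
\]
\end{theorem}

Up to a constant factor, the cheapest way to fit a bump into an unconditional body is thus to fit it into the best inscribed box. For two families of bodies, we determine the cost to leading order.

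\begin{theorem}\label{theorem sharp}
Consider a sequence of dimensions $d$ and of vectors $a\in(0,\infty)^d$.
\begin{enumerate}
\item If $K = \{x:\sum_i x_i^2/a_i^2\leq1\}$ and $\sum_i a_i^{-1}/\max_i a_i^{-1}\to\infty$, then
\[
\cost(K)\sim\frac4\beta\sqrt{\lambda_1(K)}\sim\frac2\beta\sum_{i=1}^d\frac1{a_i}.
\]
\item If $K = \prod_i[-a_i,a_i]$ and $\sum_i a_i^{-2}/\max_i a_i^{-2}\to\infty$, then
\[
\cost(K)\sim\frac4\beta\sqrt{\lambda_1(K)} = \frac{2\pi}\beta\left(\sum_{i=1}^d\frac1{a_i^2}\right)^{1/2}.
\]
\end{enumerate}
In particular, the constant $4/\beta$ in Theorem \ref{theorem general} cannot be lowered.
\end{theorem}

\begin{remark}
For the unit ball we obtain $\cost(K)/d\to 2/\beta\approx 7.14$, whereas \cite[Theorem 3.1]{bump} states the limit $1/\beta$. The discrepancy is one of normalization. For $d=2n+1$, the argument in \cite{bump} gives the exact value $2/E_{2n}$, for instance $16$ if $d=3$. Bernstein's limit is quoted there as $nE_{2n}\to\beta$ in place of $2nE_{2n}\to\beta$. After this correction the two results agree. Our proof does not use the formula from \cite{bump}.
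\end{remark}

\section{Proofs of the Main Results}\label{section proofs}

The proofs rest on six lemmas, which are proved in Appendix \ref{appendix postponed}. The first two explain the Bernstein constant: $2/\beta$ is the price of attaining the value $1$ without using frequencies below $1$.

\begin{lemma}\label{lemma profile}
For every $\eps>0$ there exists a real $\tau\in C_c^\infty(1,\infty)$ such that $g(s) = \int_1^\infty\cos(ts)\,\tau(t)\,\d t$ satisfies $g(0)=1$ and $\|g''\|_{L^1(\R)}\leq 2/\beta+\eps$.
\end{lemma}

The {\em radial spectrum} of a bump $f$ is the push-forward of $\hat f(\xi)\,\d\xi$ under $\xi\mapsto|\xi|$. It is a real signed measure on $[0,\infty)$ with total mass $f(0)=1$.

\begin{lemma}\label{lemma gap}
Let $f_n$ be bumps in arbitrary dimensions. Assume that their radial spectra converge, when tested against bounded continuous functions, to a finite signed measure $m$ which is concentrated on $[1,\infty)$. Then $\liminf_{n\to\infty}[f_n]_\B\geq 2/\beta$.
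\end{lemma}

The next lemma is our main tool. Let $P(z,t) = \frac1\pi\frac{|\operatorname{Im}z|}{|t-z|^2}$ be the Poisson kernel. For $y>0$, we define a probability density on $\R$ by
\[
p_y(t) = \frac1\pi\int_0^\pi P(ye^{i\phi},t)\,\d\phi.
\]

\begin{lemma}\label{lemma information}
Let $f$ be a bump for $K$ and $R>0$. Let $\Xi$ be a random vector with density proportional to $|\hat f(\xi)|\,1_{\{|\xi|\leq R\}}$, and let $N$ be an independent random vector with $\E|N|<\infty$. Then
\[
\int_\R I(N;\,\Xi+tN)\,p_y(t)\,\d t\ \leq\ \frac{2y}\pi\,\E\,h_K(N)+\log\frac1{q_f(R)}\qquad\forall\ y>0.
\]
\end{lemma}

We apply it to Gaussian signals and to random signs.

\begin{lemma}\label{lemma signals}
Let $f$, $R$ and $\Xi$ be as in Lemma \ref{lemma information}.
\begin{enumerate}
\item Let $\Sigma\geq\E[\Xi\Xi^T]$ be positive definite, let $A\in\R^{d\times d}$, and let $s_1,\dots,s_d$ be the singular values of $\Sigma^{-1/2}A$. Then for all $y>0$
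\begin{equation}\label{eq gaussian}
\frac1\pi\int_0^\pi\sum_{i=1}^d\log(1+ys_i\sin\phi)\,\d\phi\ \leq\ \frac{2y}\pi\,\E\,h_K(AZ)+\log\frac1{q_f(R)}.
\end{equation}
\item If $K$ is unconditional and $q_f(R)\geq 25/26$, then $\Lambda(K)\leq 16R$.
\end{enumerate}
\end{lemma}

Gaussian estimates are converted to eigenvalue bounds by a test function.

\begin{lemma}\label{lemma test function}
If $\Sigma$ is positive definite and $L,\ell>0$, then
\[
\sqrt{\lambda_1(K)}\leq (L+\ell)\left(\frac{\sqrt{\tr\Sigma}}2+\frac1{\ell\, r(K)}\right)\P\big(\|\Sigma^{-1/2}Z\|_K\leq L\big)^{-1/2}.
\]
\end{lemma}

To obtain the sharp constant for boxes, we also use cancellations in $\hat f$. The following is a version of Bohman's inequality which does not require $\hat f\geq0$.

\begin{lemma}\label{lemma bohman}
For $z>0$, let $\theta(z)$ be the least constant such that $\big|\int_\R e^{-z\xi^2}\hat f(\xi)\,\d\xi\big|\leq\theta(z)\|\hat f\|_{L^1}$ for all continuous $f:\R\to\mathbb C$ which vanish outside $[-1,1]$ and satisfy $\hat f\in L^1$. Then
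\[
\liminf_{z\searrow0}\frac{1-\theta(z)}z\geq\pi^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theorem general}]
{\bf Step 1. From positive definite functions to bumps.} Let $\eta$ be a probability measure on $\R^d$ with finite second moment whose characteristic function $\varphi(x) = \int e^{i\xi^Tx}\,\d\eta_\xi$ vanishes outside $K$. With $g$ and $\tau$ from Lemma \ref{lemma profile}, set
\begin{equation}\label{eq construction}
f(x) = \int_{\R^d}g(\xi^Tx)\,\d\eta_\xi = \int_1^\infty\operatorname{Re}\varphi(tx)\,\tau(t)\,\d t.
\end{equation}
The first expression gives $f(0)=1$. The second shows that $f$ vanishes outside $K$, since $tx\notin K$ whenever $x\notin K$ and $t\geq1$. As $g$ is a Schwartz function, we have $g(s) = \int\sigma(s-b)\,g''(b)\,\d b$. Hence \eqref{eq representation} holds for the push-forward $\mu$ of $|\xi|\,g''(b)\,\d b\,\d\eta_\xi$ under $(\xi,b)\mapsto(\xi/|\xi|,b/|\xi|)$, and $[f]_\B\leq\|g''\|_{L^1}\int|\xi|\,\d\eta$. Letting $\eps\to0$, we obtain
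\begin{equation}\label{eq second moment}
\cost(K)\leq\frac2\beta\left(\int_{\R^d}|\xi|^2\,\d\eta\right)^{1/2}.
\end{equation}

{\bf Step 2. The upper bound.} Let $u$ be the $L^2$-normalized first eigenfunction of $K/2$, extended by zero, and let $\eta = (2\pi)^d|\hat u|^2\,\d\xi$. Then $\varphi(x) = \int u(x+x')u(x')\,\d x'$ vanishes outside $K$, and $\int|\xi|^2\,\d\eta = \lambda_1(K/2) = 4\lambda_1(K)$. The upper bound follows from \eqref{eq second moment}.

{\bf Step 3. A trace inequality.} Let $f$ be any bump for $K$ and $R = [f]_\B$. By \eqref{eq tail} we have $q_f(R)\geq1/2$. The matrix $\Sigma = \E[\Xi\Xi^T]$ is positive definite because $\Xi$ has a density, and $\tr\Sigma\leq R^2$. For $A\neq0$, we apply \eqref{eq gaussian} with $y = 4e/S$, where $S = \sum_is_i$. Since $\prod_i(1+ys_i\sin\phi)\geq yS\sin\phi$, the left hand side is at least
\[
\frac1\pi\int_0^\pi\log(4e\sin\phi)\,\d\phi = 1+\log2.
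\]
It follows that
\begin{equation}\label{eq trace}
\tr(\Sigma^{-1/2}A)\leq S\leq\frac{8e}\pi\,\E\,h_K(AZ)\leq7\,\E\,h_K(AZ)\qquad\forall\ A\in\R^{d\times d}.
\end{equation}

{\bf Step 4. The lower bound.} Let $N(Z)\in K^\circ$ be the gradient of $\|\cdot\|_K$ at $\Sigma^{-1/2}Z$, which exists almost surely, and let $A = \E[N(Z)Z^T]$. By \eqref{eq trace} and \eqref{eq kconvex},
\[
\E\|\Sigma^{-1/2}Z\|_K = \E\big[N(Z)^T\Sigma^{-1/2}Z\big] = \tr(\Sigma^{-1/2}A)\leq7\kappa,\qquad\kappa = \kappa(K).
\]
Thus $\|\Sigma^{-1/2}Z\|_K\leq14\kappa$ with probability at least $1/2$. We have $1/r(K)\leq R$ by \eqref{eq inradius}, so Lemma \ref{lemma test function} with $L = 14\kappa$ and $\ell = 6\kappa$ gives
\[
\sqrt{\lambda_1(K)}\leq20\kappa\left(\frac R2+\frac R6\right)\sqrt2\leq20\kappa\,[f]_\B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem unconditional}]
Let $f$ be a bump for $K$ and $R = 9[f]_\B$. Then $1-q_f(R)\leq\frac1{9\pi}<\frac1{26}$ by \eqref{eq tail}, and Lemma \ref{lemma signals} gives $\Lambda(K)\leq144[f]_\B$. The second inequality is part of Theorem \ref{theorem general}. For the third, note that for $a\in K\cap(0,\infty)^d$ the body $K$ contains the box $\prod_i[-a_i,a_i]$, whose first eigenvalue is $\frac{\pi^2}4\sum_ia_i^{-2}$.
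\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem sharp}]
We denote the sequence of bodies by $K_n$ and omit the index $n$ from $a$ and $d$. By scaling, we may assume that $\sum_ia_i^{-1} = 1$ for ellipsoids and $\pi^2\sum_ia_i^{-2} = 1$ for boxes. In both cases $\min_ia_i\to\infty$, and the claim is that $\cost(K_n)\to2/\beta$ and $\lambda_1(K_n)\to1/4$. For ellipsoids, we write
\[
W = \diag(1/a_1,\dots,1/a_d),\qquad\deff = \min_ia_i,
\]
so that $\|x\|_K = |Wx|$, $h_K(v) = |W^{-1}v|$, $\tr W = 1$ and $W\leq \mathrm{Id}/\deff$.

{\bf Step 1. The eigenvalue.} For boxes, $\lambda_1(K_n) = 1/4$. For ellipsoids, the random variable $\|W^{-1/2}Z\|_K^2 = \sum_iZ_i^2/a_i$ has mean $1$ and variance at most $2/\deff$, and $r(K_n) = \deff$. We use Lemma \ref{lemma test function} with $\Sigma = W$, $L = 1+\delta$ and $\ell = \delta$, and let first $n\to\infty$ and then $\delta\to0$. This gives $\limsup_n\lambda_1(K_n)\leq1/4$.

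By Theorem \ref{theorem general}, it remains to show that $\liminf_n\cost(K_n)\geq2/\beta$. We pass to a subsequence which realizes the lower limit and choose bumps $f_n$ for $K_n$ with $[f_n]_\B\leq\cost(K_n)+1/n$. Their semi-norms are bounded. We will verify the assumption of Lemma \ref{lemma gap} along a further subsequence.

{\bf Step 2. Low frequencies for ellipsoids.} We claim that every bump $f$ for the ellipsoid satisfies
\begin{equation}\label{eq concentration}
q_f\big(\sqrt{1-2\delta}\big)\leq\exp\big(-\delta^3\deff/\pi^2\big)\qquad\forall\ \delta\in(0,1/2).
\end{equation}
Let $R = \sqrt{1-2\delta}$, and apply \eqref{eq gaussian} with
\[
\Sigma = \E[\Xi\Xi^T]+\delta W,\qquad A = W^2\Sigma^{-1/2}.
\]
The matrix $\Sigma^{-1/2}A$ is positive definite, so the $s_i$ are its eigenvalues. They are also the eigenvalues of $W\Sigma^{-1}W\leq W/\delta$, hence $s_i\leq1/(\delta\deff)$. Their sum is the squared Frobenius norm $S = \|W\Sigma^{-1/2}\|_F^2$. By the Cauchy--Schwarz inequality,
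\[
1 = (\tr W)^2\leq S\,\tr\Sigma\leq(1-\delta)S.
\]
Consequently $S\geq1$ and
\[
\E\,h_K(AZ) = \E|W\Sigma^{-1/2}Z|\leq\sqrt S\leq\sqrt{1-\delta}\,S\leq(1-\delta/2)\,S.
\]
Since $\log(1+s)\geq s-s^2/2$ for $s\geq0$, the left hand side of \eqref{eq gaussian} is at least $\frac{2y}\pi S-\frac{y^2}{4\delta\deff}S$. Therefore
\[
\log\frac1{q_f(R)}\geq S\left(\frac{\delta y}\pi-\frac{y^2}{4\delta\deff}\right),
\]
and the choice $y = 2\delta^2\deff/\pi$ proves \eqref{eq concentration}.

{\bf Step 3. Compactness.} For ellipsoids, $q_{f_n}(1/2)\to0$ by \eqref{eq concentration}. For boxes, $\Lambda(K_n) = 1/\pi$, so $q_{f_n}(\frac1{17\pi})<25/26$ by Lemma \ref{lemma signals}. In both cases, the first inequality in \eqref{eq tail} shows that $M = \sup_n\|\hat f_n\|_{L^1}$ is finite. The radial spectra $m_n$ of $f_n$ are thus bounded in total variation, and the measures $|m_n|$ are tight by Proposition \ref{proposition fourier}. Along a subsequence, $m_n$ converges against bounded continuous functions to a finite signed measure $m$.

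For ellipsoids, $|m_n|([0,R])\leq Mq_{f_n}(R)\to0$ for all $R<1$. Hence $m$ is concentrated on $[1,\infty)$, and Lemma \ref{lemma gap} completes the proof in this case.

{\bf Step 4. The spectral gap for boxes.} Let $f$ be continuous and supported in $\prod_i[-a_i,a_i]$ with $\hat f\in L^1$. We claim that
\begin{equation}\label{eq tensor}
\left|\int_{\R^d}e^{-z|\xi|^2}\hat f(\xi)\,\d\xi\right|\leq\|\hat f\|_{L^1}\prod_{i=1}^d\theta(z/a_i^2)\qquad\forall\ z>0.
\end{equation}
Write $\xi = (\xi_1,\xi')$. For almost every $\xi'$, the function $\hat f(\cdot,\xi')$ is integrable, and it is the Fourier transform of a continuous function supported in $[-a_1,a_1]$. So $G(\xi') = \int e^{-z\xi_1^2}\hat f(\xi_1,\xi')\,\d\xi_1$ satisfies $\|G\|_{L^1}\leq\theta(z/a_1^2)\|\hat f\|_{L^1}$. Moreover, $G$ is the Fourier transform of a Gaussian average of $f$ in $x_1$, which is supported in $\prod_{i\geq2}[-a_i,a_i]$. Induction on $d$ gives \eqref{eq tensor}.

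We apply \eqref{eq tensor} to $f_n$ for fixed $z$. By Lemma \ref{lemma bohman} and our normalization, the product is at most $e^{-z+o(1)}$. Hence $\big|\int e^{-zt^2}\,\d m_t\big|\leq Me^{-z}$ for all $z>0$. The entire function
\[
F(z) = \int_{[0,1)}e^{z(1-t^2)}\,\d m_t
\]
is therefore bounded by $M+\|m\|_{TV}$ on the positive real axis. It has exponential type and is bounded on the half-plane $\operatorname{Re}z\leq0$. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, $F$ is bounded and thus constant. Letting $z\to-\infty$ shows that $F\equiv0$. So $m|_{[0,1)}$ annihilates all polynomials in $1-t^2$ and must vanish. We conclude by Lemma \ref{lemma gap}.
\end{proof}

\section{Applications}\label{section applications}

\subsection{Weighted $\ell^p$-balls}

Let $1\leq p\leq\infty$ and $K = \{x:\|(x_i/a_i)_i\|_{\ell^p}\leq1\}$. H\"older's inequality and its equality case determine $\Lambda(K)$, and Theorem \ref{theorem unconditional} gives
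\[
\cost(K)\asymp\left(\sum_{i=1}^da_i^{-s}\right)^{1/s},\qquad\frac1s = \frac12+\frac1p.
\]
In particular, a bump in the unit ball of $\ell^p$ costs $\asymp d^{1/2+1/p}$.

A linear change of variables does not preserve near-optimality. Composing the radial network of \cite{bump} with $W = \diag(1/a_i)$ multiplies its weight decay by the spherical average of $|W\nu|$, which is $\asymp\|W\|_F/\sqrt d$. For the ellipsoid with semi-axes $(1/d,1,\dots,1)$, the resulting network costs $\asymp d^{3/2}$, while $\cost(K)\asymp d$. Thus the ball can be flattened by a factor $d$ in one direction at the price of a constant factor.

\subsection{Fitting values on a grid}

A bump for $[-1,1]^d$ vanishes at all non-zero points of $\Z^d$. By adding translates, we can fit any finitely supported labels $y:\Z^d\to\R$ by a function with
\[
[f]_\B\leq22.5\,\sqrt d\;\|y\|_{\ell^1}.
\]
Radial bumps, as used in \cite[Section 5.1]{bump}, give the order $d$. The order $\sqrt d$ is optimal. Indeed, if $f(0) = 1$ and $f(e_i) = 0$ for all $i$, then \eqref{eq representation} yields $d\leq\int\sum_i|\nu_i|\,\d|\mu|\leq\sqrt d\,\|\mu\|_{TV}$.

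\subsection{Supports of given volume}

The argument of Donoho and Stark \cite{donoho} gives a lower bound in terms of volume. We have $\|\hat f\|_{L^\infty}\leq(2\pi)^{-d}|K|\,\|\hat f\|_{L^1}$, and a ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. Hence $q_f(R)\leq1/2$ for $R = \frac34\sqrt d\,|K|^{-1/d}$, and \eqref{eq tail} implies that
\[
\cost(K)\geq\sqrt d\,|K|^{-1/d}.
\]
By Theorem \ref{theorem sharp}, the ball of unit volume asymptotically costs $\frac2\beta\sqrt{2\pi ed}\approx29.5\sqrt d$ and the cube of unit volume costs $\frac{4\pi}\beta\sqrt d\approx44.9\sqrt d$. Both are optimal up to a constant factor.

In a recent preprint, Colbrook and Stepaniants \cite[Theorem 1.1]{colbrook} show that every convex body $K$ has a linear image $K'$ of the same volume with $\lambda_1(K')\leq Cd\,|K|^{-2/d}$. Combined with Theorem \ref{theorem general}, their result gives $\cost(K')\asymp\sqrt{\lambda_1(K')}\asymp\sqrt d\,|K|^{-1/d}$. Every symmetric convex body thus has a position in which there is no logarithmic loss.

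\subsection{Bohman's extremal problem}

Let $\mathcal M(K)$ be the least second moment of a probability measure whose characteristic function vanishes outside $K$. It is known that $\mathcal M(K)\leq4\lambda_1(K)$, with equality for intervals and balls \cite{bohman,yudin,gorbachev,ehm}. By \eqref{eq second moment}, we have $\mathcal M(K)\geq\beta^2\cost(K)^2/4$, so our lower bounds apply to this problem as well. We obtain $\mathcal M(K)\geq c\,\lambda_1(K)/\log^2(d+1)$ for all $K$, $\mathcal M(K)\asymp\lambda_1(K)$ for unconditional bodies, and $\mathcal M(K)\sim4\lambda_1(K)$ for the ellipsoids of Theorem \ref{theorem sharp}.

\section{Conclusion and Open Problems}\label{section conclusion}

The weight decay of a bump function is governed by the fundamental frequency of its support. In the cases where we know the leading order, the problem splits into two parts. The geometry of $K$ forces the network to use frequencies of size at least $2\sqrt{\lambda_1(K)}$, and the activation function sets a price of $2/\beta$ per unit of frequency. We end with three questions.

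{\bf Can the logarithm be removed?} We do not know whether $\cost(K)\asymp\sqrt{\lambda_1(K)}$ for all symmetric convex bodies. Lemma \ref{lemma information} allows arbitrary signals $N$, while we have only used linear images of independent variables.

{\bf For which bodies is $4/\beta$ the true constant?} The assumptions of Theorem \ref{theorem sharp} say that $r(K)^2\lambda_1(K)\to\infty$. It is open whether this condition implies $\cost(K)\sim\frac4\beta\sqrt{\lambda_1(K)}$ for other bodies, such as the cross-polytope.

{\bf What happens without symmetry?} If $K$ is a convex neighbourhood of the origin, then trivially $\cost(K)\leq\cost(K\cap-K)$. We do not know whether the two sides are comparable uniformly in $d$.

\begin{thebibliography}{99}

\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. {\em IEEE Trans. Inform. Theory} 39, 1993.

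\bibitem{bernstein1} S.~N. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. {\em Acta Math.} 37, 1914.

\bibitem{bernstein2} S.~N. Bernstein. On the best approximation of $|x|^p$ by polynomials of very high degree. {\em Izv. Akad. Nauk SSSR Ser. Mat.} 2, 1938.

\bibitem{bohman} H.~Bohman. Approximate Fourier analysis of distribution functions. {\em Ark. Mat.} 4, 1960.

\bibitem{colbrook} M.~J. Colbrook and G.~Stepaniants. An affine reverse Faber--Krahn inequality via information decay. arXiv:2611.02279, 2026.

\bibitem{cover} T.~M. Cover and J.~A. Thomas. {\em Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem{donoho} D.~L. Donoho and P.~B. Stark. Uncertainty principles and signal recovery. {\em SIAM J. Appl. Math.} 49, 1989.

\bibitem{ehm} W.~Ehm, T.~Gneiting and D.~Richards. Convolution roots of radial positive definite functions with compact support. {\em Trans. Amer. Math. Soc.} 356, 2004.

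\bibitem{figiel} T.~Figiel and N.~Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. {\em Israel J. Math.} 33, 1979.

\bibitem{gorbachev} D.~V. Gorbachev. Extremum problem for periodic functions supported in a ball. {\em Math. Notes} 69, 2001.

\bibitem{klusowski} J.~M. Klusowski and A.~R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. {\em IEEE Trans. Inform. Theory} 64, 2018.

\bibitem{koosis} P.~Koosis. {\em The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem{logan} B.~F. Logan. {\em Properties of high-pass signals}. PhD thesis, Columbia University, 1965.

\bibitem{ongieparhi} G.~Ongie and R.~Parhi. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

\bibitem{ongie} G.~Ongie, R.~Willett, D.~Soudry and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. arXiv:1910.01635, 2019.

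\bibitem{parhi} R.~Parhi and R.~D. Nowak. Banach space representer theorems for neural networks and ridge splines. {\em J. Mach. Learn. Res.} 22, 2021.

\bibitem{park} J.~Park, I.~Pelakh and S.~Wojtowytsch. Minimum norm interpolation by perceptra: Explicit regularization and implicit bias. {\em NeurIPS}, 2023. arXiv:2311.06138.

\bibitem{pisier} G.~Pisier. {\em The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{revers} M.~Revers. Extremal polynomials and entire functions of exponential type. arXiv:1801.05008, 2018.

\bibitem{savarese} P.~Savarese, I.~Evron, D.~Soudry and N.~Srebro. How do infinite width bounded norm networks look in function space? {\em COLT}, 2019.

\bibitem{varga} R.~S. Varga and A.~J. Carpenter. On the Bernstein conjecture in approximation theory. {\em Constr. Approx.} 1, 1985.

\bibitem{bump} S.~Wojtowytsch. Optimal bump functions for shallow ReLU networks: Weight decay, depth separation and the curse of dimensionality. arXiv:2209.01173, 2022.

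\bibitem{yang} J.-Q. Yang and L.~Shi. Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints. arXiv:2610.36854, 2026.

\bibitem{yudin} V.~A. Yudin. The multidimensional Jackson theorem. {\em Math. Notes} 20, 1976.

\end{thebibliography}

\appendix

\section{Postponed proofs}\label{appendix postponed}

\begin{proof}[Proof of Lemma \ref{lemma profile}]
Let $\mathcal G$ be the space of all $g$ which arise from a real $\tau\in C_c^\infty(1,\infty)$. These are the real, even Schwartz functions with $\hat g\in C_c^\infty(\R\setminus[-1,1])$. The map $g\mapsto g''$ is a bijection of $\mathcal G$, and $\int|s|\,g''(s)\,\d s = 2g(0)$. If the lemma fails, there is therefore $\beta'<\beta$ such that
\[
\left|\int_\R|s|\,g(s)\,\d s\right|\leq\beta'\,\|g\|_{L^1}\qquad\forall\ g\in\mathcal G.
\]
By the Hahn--Banach theorem, there exists $v\in L^\infty(\R)$ with $\|v\|_{L^\infty}\leq\beta'$ such that $H(s) = |s|-v(s)$ annihilates $\mathcal G$. We may take $v$ to be even, so that $H$ also annihilates odd Schwartz functions. Then $\hat H$ is supported in $[-1,1]$. By the Paley--Wiener--Schwartz theorem, $H$ agrees almost everywhere with an entire function of exponential type at most $1$. This contradicts \eqref{eq bernstein}.
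\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma gap}]
Let $\eps\in(0,1/2)$. By \eqref{eq bernstein}, there is an entire function $H$ of exponential type at most $1$ such that $v(s) = |s|-H(s)$ satisfies $|v|\leq\beta+\eps$ on $\R$. We may take $H$ to be even and real on $\R$. The Paley--Wiener theorem, applied to $(H(s)-H(0))/s^2\in L^2(\R)$, shows that $\hat H$ is supported in $[-1,1]$. Since $|s|'' = 2\delta_0$, we find that $\hat v(t) = -1/(\pi t^2)$ for $|t|>1$.

Choose $w$ such that $\hat w$ is a smooth, even probability density supported in $[-\eps,\eps]$. Then $k = vw$ is integrable, $|k|\leq\beta+\eps$, and $\hat k = \hat v*\hat w$ is continuous. Set $\psi(t) = -\pi t^2\hat k(t)$ and $L = 1+2\eps$. Uniformly for $|t|\geq L$, we have
\[
\psi(t) = \int_{-\eps}^\eps\frac{t^2}{(t-s)^2}\,\hat w(s)\,\d s = 1+O(\eps).
\]
In particular $\hat k\in L^1$, and \eqref{eq slice} applies to $\psi(L\,\cdot)$. If $m_n$ is the radial spectrum of $f_n$ and $\mu$ is any measure which represents $f_n$, then Fourier inversion gives
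\[
\int\psi(Lt)\,\d m_n(t) = \frac{L^2}2\iint\hat k(Lt)\,e^{-itb}\,\d t\,\d\mu = \frac L2\int k(-b/L)\,\d\mu.
\]
The left hand side is thus at most $\frac L2(\beta+\eps)[f_n]_\B$. It converges to $\int\psi(Lt)\,\d m = 1+O(\eps)\|m\|_{TV}$, because $m$ has total mass $1$ and is concentrated on $[1,\infty)$. Now let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma information}]
{\bf Step 1. An estimate along lines.} Let $\rho = |\hat f|/\|\hat f\|_{L^1}$, and fix $\xi,v\in\R^d$ with $\rho(\xi)>0$. Since $f$ is supported in $K$, the function $G(z) = \hat f(\xi+zv)/\|\hat f\|_{L^1}$ is entire and satisfies $|G(z)|\leq C_f\,e^{h_K(v)|\operatorname{Im}z|}$. So $e^{\pm ih_K(v)z}G(z)$ is bounded in the upper and lower half-plane respectively. The logarithm of the modulus of a bounded analytic function lies below the Poisson integral of its boundary values \cite[Chapter III]{koosis}, and hence
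\[
\log|G(z)|\leq h_K(v)\,|\operatorname{Im}z|+\int_\R P(z,t)\log|G(t)|\,\d t\qquad\forall\ z\notin\R.
\]
By subharmonicity, $\log|G(0)|$ is at most the average of $\log|G|$ over the circle $|z| = y$. The average of $|\operatorname{Im}z|$ is $2y/\pi$, and the average of $P(z,t)$ is $p_y(t)$. Therefore
\begin{equation}\label{eq line}
\int_\R\log\left(\frac{\rho(\xi)}{\rho(\xi+tv)}\right)p_y(t)\,\d t\leq\frac{2y}\pi\,h_K(v).
\end{equation}

{\bf Step 2. Averaging.} Write $q = q_f(R)$, so that $\Xi$ has density $\rho/q$ on the ball of radius $R$. We insert $(\xi,v) = (\Xi,N)$ in \eqref{eq line} and take expectations. The logarithm is bounded from below by $1-\rho(\Xi+tN)/\rho(\Xi)$, and the quotient in this bound has expectation at most $1/q$. By Tonelli's theorem, we may thus exchange the expectation and the integral in $t$.

For fixed $t$, let $Y = \Xi+tN$. In terms of the relative entropy $D$, we have
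\[
\E\log\frac{\rho(\Xi)/q}{\rho(\Xi+tN)} = \E\,D\big(\mathrm{law}(Y\,|\,N)\,\big\|\,\rho\big) = I(N;Y)+D\big(\mathrm{law}(Y)\,\big\|\,\rho\big)\geq I(N;Y).
\]
The expectation of the logarithm in \eqref{eq line} is therefore at least $I(N;Y)-\log(1/q)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma signals}]
{\bf First claim.} Take $N = AZ$ and $Y = \Xi+tAZ$, so that $I(N;Y) = I(Z;Y)$. Let $V = (\mathrm{Id}+t^2A^T\Sigma^{-1}A)^{-1}$. The error of the linear estimator $tVA^T\Sigma^{-1}Y$ of $Z$ is
\[
Z-tVA^T\Sigma^{-1}Y = VZ-tVA^T\Sigma^{-1}\Xi.
\]
Its matrix of second moments is at most $V^2+t^2VA^T\Sigma^{-1}AV = V$. Gaussians maximize entropy under such a constraint, so the conditional differential entropy of $Z$ given $Y$ is at most $\frac12\log\det(2\pi eV)$. Hence
\[
I(N;Y)\geq-\frac12\log\det V = \sum_{j=1}^d\log|1-is_jt|.
\]
For $s\geq0$, the Poisson integral of $t\mapsto\log|1-ist|$ at a point $z$ of the upper half-plane equals $\log|1-isz|\geq\log(1+s\operatorname{Im}z)$. The claim now follows from Lemma \ref{lemma information} and the definition of $p_y$.

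{\bf Second claim.} Let $c_i = (\E\,\Xi_i^2)^{1/2}>0$. Fix $v\in K^\circ\setminus\{0\}$ and set $s_i = |v_i|/c_i$ and $S = \sum_is_i$. Take $N = (\epsilon_iv_i)_i$ with independent uniform signs $\epsilon_i$. Since $K$ is unconditional, $h_K(N)\leq1$. Let $Y = \Xi+tN$. Using in turn the independence of the signs, Pinsker's inequality and the Cauchy--Schwarz inequality, we find that
\[
I(N;Y)\geq\sum_iI(\epsilon_i;Y_i)\geq\frac12\sum_i\E\big[\E[\epsilon_i\,|\,Y_i]^2\big]\geq\frac12\sum_i\frac{\E[\epsilon_iY_i]^2}{\E\,Y_i^2} = \frac12\sum_i\frac{t^2s_i^2}{1+t^2s_i^2}.
\]
From $|t-ye^{i\phi}|^2\leq2(t^2+y^2)$ we get $p_y(t)\geq\frac1\pi P(iy,t)$. The Poisson integral of $t^2s^2/(1+t^2s^2)$ at $iy$ is $ys/(1+ys)$. Lemma \ref{lemma information} thus gives
\[
\frac1{2\pi}\,\frac{yS}{1+yS}\leq\frac1{2\pi}\sum_i\frac{ys_i}{1+ys_i}\leq\frac{2y}\pi+\log\frac{26}{25}\leq\frac{2y}\pi+\frac1{8\pi}.
\]
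For $y = 1/S$, this says that $S\leq16$. The vector $a$ with $a_i = 1/(16c_i)$ therefore satisfies $v^Ta\leq1$ for all $v\in K^\circ$. Hence $a\in K$ and $\Lambda(K)\leq16(\sum_ic_i^2)^{1/2}\leq16R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma test function}]
Let $\gamma$ be the density of $\Sigma^{-1/2}Z$. Then $\int|\nabla\sqrt\gamma|^2\,\d x = \frac14\tr\Sigma$. Let $\chi$ be equal to $1$ on $[0,L]$, to $0$ on $[L+\ell,\infty)$, and affine in between. The function $u(x) = \chi(\|x\|_K)\sqrt{\gamma(x)}$ vanishes outside $(L+\ell)K$. Since $\|\cdot\|_K$ has Lipschitz constant $1/r(K)$, we have
\[
\|\nabla u\|_{L^2}\leq\frac{\sqrt{\tr\Sigma}}2+\frac1{\ell\,r(K)},\qquad\|u\|_{L^2}^2\geq\P\big(\|\Sigma^{-1/2}Z\|_K\leq L\big).
\]
The lemma follows because $\lambda_1(K) = (L+\ell)^2\lambda_1\big((L+\ell)K\big)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma bohman}]
Assume that the claim is false. After multiplication by constants, we then find $b<\pi^2$, a sequence $z_n\searrow0$ and admissible functions $f_n$ with
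\[
\|\hat f_n\|_{L^1} = 1\qquad\text{and}\qquad\int_\R e^{-z_n\xi^2}\hat f_n(\xi)\,\d\xi\geq1-bz_n.
\]
These two properties imply that
\begin{equation}\label{eq near extremal}
\int_\R\frac{1-e^{-z_n\xi^2}}{z_n}\,|\hat f_n|\,\d\xi\leq b\qquad\text{and}\qquad\operatorname{Re}\int_\R\hat f_n\,\d\xi\geq1-2bz_n.
\end{equation}
The weight in the first integral increases with $|\xi|$ and converges to $\xi^2$ locally uniformly. So the probability measures $|\hat f_n|\,\d\xi$ are tight, and a subsequence converges weakly to a probability measure $\eta$ with $\int\xi^2\,\d\eta\leq b$.

For $w\in\mathbb C$ we have $\big||w|-w\big|^2 = 2|w|(|w|-\operatorname{Re}w)$. With the Cauchy--Schwarz inequality and the second part of \eqref{eq near extremal}, this gives $\big\||\hat f_n|-\hat f_n\big\|_{L^1}\to0$. The characteristic function of $\eta$ is therefore the pointwise limit of $f_n$ along the subsequence, and it vanishes outside $[-1,1]$. By Bohman's inequality \cite{bohman}, such a measure satisfies $\int\xi^2\,\d\eta\geq\pi^2$. This is a contradiction.
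\end{proof}

\section{Brief proofs of known results}\label{appendix known}

\begin{proof}[Proof of Proposition \ref{proposition fourier}]
Let $\phi\in C_c^\infty(\R^d)$. The distributional Laplacian of $\sigma(\nu^Tx-b)$ is the surface measure on the hyperplane $\{\nu^Tx = b\}$. By the Fourier slice theorem, the integral of $\hat\phi$ over this hyperplane is $\frac1{2\pi}\int_\R\phi(t\nu)e^{-itb}\,\d t$. The integrand in \eqref{eq representation} is bounded by $|x|$, so Fubini's theorem gives
\[
\int\phi(\xi)\,|\xi|^2\hat f(\xi)\,\d\xi = -\int f\,\Delta\hat\phi\,\d x = -\frac1{2\pi}\iint\phi(t\nu)\,e^{-itb}\,\d t\,\d\mu_{(\nu,b)}.
\]
Away from the origin, $\hat f\,\d\xi$ is thus the push-forward of $-\frac1{2\pi}t^{-2}e^{-itb}\,\d t\,\d\mu$ under $(t,\nu,b)\mapsto t\nu$. This proves the tail bound. Since $\hat f$ is bounded, it is also integrable near the origin, and \eqref{eq slice} follows.
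\end{proof}

\begin{proof}[Proof of Bohman's inequality]
Let $\eta$ be a probability measure on $\R$ with finite second moment whose characteristic function $\varphi$ vanishes outside $[-1,1]$. Then $\varphi\in C^2(\R)$ and $\hat\varphi\geq0$. The $2$-periodic function $\Phi(x) = \sum_{k\in\Z}(-1)^k\varphi(x+k)$ satisfies $\Phi(0) = 1$ and $\Phi''(0) = \varphi''(0)$. Its Fourier series is $\sum_{j\text{ odd}}c_je^{i\pi jx}$ with $c_j = 2\pi\hat\varphi(\pi j)\geq0$. By Fej\'er's theorem,
\[
\int\xi^2\,\d\eta = -\Phi''(0) = \sum_{j\text{ odd}}\pi^2j^2c_j\geq\pi^2\sum_{j\text{ odd}}c_j = \pi^2.\qedhere
\]
\end{proof}

\end{document}
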